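\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\He}{\mathrm{He}}
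\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}

\title{Exact Scaling Laws for Learning Inverse Problems:\\ Training and Fine-Tuning without Stability or Manifold Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the solution of an inverse problem can be learned from examples. The forward map and the prior are unknown and arbitrary, except that the exact data lie in a given compact subset $\cK$ of a Hilbert space and the quantity of interest is bounded. Observations carry Gaussian white noise of a fixed level, and the squared error is measured against the best possible reconstruction. For every $\cK$, the minimax exponent of the learning curve is exactly $2/(2+p)$, where $p$ is the entropy exponent of the convex hull of $\cK$. After pre-training on unlimited unlabeled observations it is exactly $(2\alpha+1)/(2\alpha+2)$, where $\alpha$ is the decay exponent of the Kolmogorov widths of $\cK$. For data of smoothness $\alpha$ in a known basis, we show that a ReLU coefficient-to-basis network trained by least squares attains the optimal exponent, and we find how the constant grows as the noise decreases. We also show that fine-tuning only the last linear layer attains the optimal trade-off between labeled and unlabeled data. No injectivity, stability or low-dimensional structure is assumed. For example, impedance tomography with rough conductivities is learned at the rate $n^{-1+\delta}$ for every $\delta>0$.
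\end{abstract}

\section{Introduction}

Networks that map functions to functions are now a common tool for inverse problems governed by partial differential equations (PDEs). One collects $n$ pairs, each made of an observation and the quantity of interest (QoI) behind it, and fits a network to them. In operator learning experiments the test error often falls like a power of $n$ \citep{dehoop22}. A basic task for theory is to say when such a law holds and what its exponent is.

Finite smoothness of the operator does not explain these laws. On infinite-dimensional input sets, Lipschitz and $C^k$ operators in general need more than polynomially many parameters \citep{LS23} and samples \citep{KLM24,AMP25,Liu26}. Holomorphic operators do admit power laws \citep{ADM24,RWZ24}, and their minimax exponent under output noise was recently found by \citet{HWZ26}. Holomorphy is typical of forward problems. An inverse map may be only logarithmically continuous \citep{Man01}, and it may not exist at all. For impedance tomography, \citet{dehoop25} proved that neural operators approximate the inverse map in the presence of noise. \citet{BFN26} list as an open challenge the identification of operator classes that matter in applications and have algebraic sample complexity.

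A second explanation rests on low-dimensional structure in the data \citep{LDLL25}. \citet{ZLLL25} developed it for inverse problems. Their Coefficient-to-Basis Network (C2BNet) is a ReLU network followed by one linear layer. They assume that the inputs lie on a $d_1$-dimensional manifold, that the outputs lie near a low-dimensional subspace, and that the inverse map is Lipschitz. They then bound the squared error by $n^{-2/(2+d_1)}$, up to logarithms and a projection error. They also find experimentally that refitting the linear layer suffices to move to a new output mesh. Their assumptions exclude infinite-dimensional ill-posed problems, and their theorems give no rate for fine-tuning.

In this paper we remove all three assumptions by using the fact that observations are noisy. With noisy inputs, the target of least squares training is the posterior mean of the QoI. This operator exists for every inverse problem. We show that the difficulty of learning it is governed only by the set $\cK$ in which the exact data lie. The results are the following.
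\begin{itemize}
\item For every compact $\cK$ we find the exact minimax exponent. It equals $2/(2+p)$, where $p$ is the entropy exponent of $\conv\cK$. With unlimited unlabeled observations it equals $(2\alpha+1)/(2\alpha+2)$, where $\alpha$ is the width exponent of $\cK$ (Theorem \ref{thm.exponent}).
\item For data of smoothness $\alpha$, a C2BNet of polynomial size approximates the posterior mean, and least squares training attains the optimal exponent $2\alpha/(2\alpha+1)$. At noise level $\sigma$, the constants in both the upper and the lower bound are exponential in $\sigma^{-2/(2\alpha+1)}$ (Theorems \ref{thm.approx} and \ref{thm.gen}).
\item With $m\ge n$ unlabeled observations, we construct one coefficient map that serves every output mesh and every QoI. Fitting the linear layer to $n$ labeled pairs gives the error
\begin{equation}\label{eq.r}
r(n,m)=n^{-\frac{2\alpha+1}{2\alpha+2}}+\min\Big\{n^{-\frac{2\alpha}{2\alpha+1}},\ m^{-\frac{2\alpha}{4\alpha+1}}\Big\}
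\end{equation}
up to a factor $n^\delta$, and no method improves on this rate (Theorem \ref{thm.fine}).
\end{itemize}

The closest earlier work that we know is by \citet{DM21}. They estimate the density of functional data corrupted by a Wiener process using a Hermite series, and they suggest classification as an application. They obtain polynomial rates when the covariance has stretched exponential decay, with a gap between the upper and lower exponents. The Hermite expansion is also our starting point. In fixed finite dimension, Gaussian mixtures and their denoisers are learned at nearly parametric rates \citep{SG20}, and mixture density estimation is characterized by the local entropy of the mixture class \citep{JPW23}; see \citet{LM26} for dimension-free comparisons of the divergences involved. Our key step, Lemma \ref{lem.entropy}, computes the entropy exponent of the mixture class in infinite dimension: it is that of $\conv\cK$, with no loss. By comparison, the theorem of \citet{CD16} on widths under general holomorphic maps loses one unit in the exponent. Weighted Hermite truncations are standard for parametric PDEs \citep{BCDM17}. Spectral features learned without labels appear, for example, in \citet{HMWZ19} and \citet{KK26}. Here the decay of the relevant spectrum is derived from $\cK$, and the resulting rates are shown to be optimal.

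Section \ref{sec.prelim} collects definitions, and Section \ref{sec.model} describes the model and the method. The theorems are stated in Section \ref{sec.theory} and applied to four inverse problems in Section \ref{sec.examples}. Section \ref{sec.conclusion} concludes. The appendices contain the proofs.

\medskip
\noindent{\bf Notations}: We write $|\cdot|$ for the Euclidean or $\ell^2$ norm and for the cardinality of a set. A multi-index $k$ is a finitely supported sequence of nonnegative integers, with $|k|=\sum_jk_j$, $k!=\prod_jk_j!$ and $\theta^k=\prod_j\theta_j^{k_j}$. The monic probabilists' Hermite polynomials are $\He_k$, and $h_k=\He_k/\sqrt{k!}$. Positive constants $c,C$ may change from line to line.

\section{Preliminary}\label{sec.prelim}

We use two measures of the size of a compact subset $\cK$ of a Hilbert space.

\begin{definition}[Entropy exponent]
Let $\cN(\varepsilon,\cC)$ be the least number of closed $\varepsilon$-balls centered in a set $\cC$ that cover $\cC$. Define
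\[
p(\cK)=\inf\{q>0:\ \log\cN(\varepsilon,\conv\cK)=O(\varepsilon^{-q})\text{ as }\varepsilon\to0\}\in[0,\infty].
\]
\end{definition}

\begin{definition}[Width exponent]
The Kolmogorov widths of $\cK$ are $d_j(\cK)=\inf_{\dim V\le j}\sup_{u\in\cK}\operatorname{dist}(u,V)$, where $V$ runs over linear subspaces. Define
\[
\alpha(\cK)=\sup\{a\ge0:\ d_j(\cK)=O(j^{-a})\}\in[0,\infty].
\]
\end{definition}

A ReLU network with $L$ layers is a map
\[
\fb(x)=W_L\,\ReLU\big(W_{L-1}\cdots\ReLU(W_1x+b_1)\cdots+b_{L-1}\big)+b_L .
\]
The class $\cF_{\rm NN}(D,d,L,K)$ consists of all such maps from $\RR^{D}$ to $\RR^{d}$ with width at most $K$ and at most $K$ nonzero parameters. We always take $D,d\le K$.

\section{C2BNet for inverse problems with noisy observations}\label{sec.model}

Let $\cX$ and $\cY\neq\{0\}$ be real separable Hilbert spaces, with $\cX$ infinite-dimensional. A parameter $a$ is drawn from a prior. It produces exact data $u=\mathcal G(a)\in\cX$ and a QoI $v=\mathcal Q(a)\in\cY$, which may be $a$ itself. The prior and the measurable maps $\mathcal G,\mathcal Q$ are unknown. Only the joint law $P$ of $(u,v)$ matters, and we call $P$ an \emph{inverse problem}.

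\begin{assumption}\label{ass.K}
There is a known nonempty compact set $\cK\subset\cX$ such that $u\in\cK$ and $\|v\|_{\cY}\le1$ almost surely.
\end{assumption}

The observation is
\[
\widehat u=u+\sigma\xi ,
\]
where $\sigma>0$ is known and $\xi$ is Gaussian white noise on $\cX$, independent of $(u,v)$. That is, each coefficient of $u$ in an orthonormal basis is observed with an independent $N(0,\sigma^2)$ error. Finitely many measurements are included by appending coordinates that carry only noise. The reconstruction with least mean squared error is
\[
\Psi(\widehat u)=\EE[v\mid\widehat u].
\]
The generalization error of any other reconstruction $\Phi$ is
\[
\cE(\Phi)=\EE\|\Phi(\widehat u)-\Psi(\widehat u)\|_\cY^2=\EE\|\Phi(\widehat u)-v\|_\cY^2-\EE\|\Psi(\widehat u)-v\|_\cY^2 .
\]
This is the test loss minus its irreducible part, which remains even when the PDE and the prior are known.

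For the results on networks we take $\cK$ to be a smoothness class.

\begin{assumption}\label{ass.smooth}
For a known orthonormal basis $\{\omega_j\}_{j\ge1}$ of $\cX$ and constants $\alpha>0$, $B\ge\sigma$,
\[
\cK=\Big\{u:\ \sum_{i>j}\langle u,\omega_i\rangle^2\le B^2(j+1)^{-2\alpha}\ \text{ for all }j\ge0\Big\}.
\]
We put $\Lambda=B/\sigma$ and $J=\lceil\Lambda^{2/(2\alpha+1)}\rceil$.
\end{assumption}

Assumption \ref{ass.smooth} asks only for an a priori bound on solutions of the forward problem. A ball of $H^t$ on the $s_1$-dimensional torus lies in such a set with $\alpha=t/s_1$ and the Fourier basis. The number $J$ is the order of the number of coefficients that can exceed the noise level simultaneously.

\subsection{C2BNet architecture}

Let $y_j=\langle\widehat u,\omega_j\rangle/\sigma$. Following \citet{ZLLL25}, a C2BNet is a map
\begin{equation}\label{eq.net}
\Psi_{\rm NN}(\widehat u)=\fb_{basis}\circ\fb_{coef}(y_1,\dots,y_D),
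\end{equation}
where $\fb_{coef}\in\cF_{\rm NN}(D,d,L,K)$ and $\fb_{basis}:\RR^d\to\cY$ is linear. We leave $\fb_{basis}$ unconstrained. An output mesh corresponds to taking for $\cY$ the space of grid functions with a quadrature inner product. None of our constants depends on $\cY$.

\subsection{Pre-training and fine-tuning}

Features fitted to one QoI need not be useful for another: if the labels vanish on a coarse mesh, the zero network fits them. We therefore pre-train on the observations alone. Let $y'_{(1)},\dots,y'_{(m)}$ be the normalized coefficient sequences of $m$ unlabeled observations. For a finite set $\cS$ of multi-indices let $\hb=(h_k)_{k\in\cS}$, and compute
\begin{equation}\label{eq.moments}
\widehat Z(y)=\frac1m\sum_{i=1}^m\hb(y'_{(i)})^\top\hb(y),\qquad
\widehat\Gamma_{kk'}=\frac1m\sum_{i=1}^m\frac{\He_{k+k'}(y'_{(i)})}{\sqrt{k!\,k'!}}\quad(k,k'\in\cS).
\end{equation}
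Let the columns of $U$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $\widehat\Gamma$. For a threshold $\tau>0$, the pre-trained coefficient map is
\begin{equation}\label{eq.pre}
\widehat\fb_{coef}(y)=\frac{U^\top\hb(y)}{\max\{\widehat Z(y),\tau\}} .
\end{equation}
It takes the place of the ReLU network in (\ref{eq.net}). Fine-tuning freezes this map and fits $\fb_{basis}$ by linear least squares.

\section{Approximation and generalization theory}\label{sec.theory}

We first treat the smoothness classes of Assumption \ref{ass.smooth}, and then arbitrary compact sets.

\subsection{Approximation theory}

\begin{theorem}\label{thm.approx}
Let Assumption \ref{ass.smooth} hold and let $\delta>0$. For every $\varepsilon\in(0,1)$ there is an architecture $\cF_{\rm NN}(D,d,L,K)$ with
\[
K\le e^{CJ}\varepsilon^{-1/\alpha-\delta},\qquad L\le C\big(J+\log(1/\varepsilon)\big)^C,
\]
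such that every inverse problem satisfying Assumption \ref{ass.K} admits a C2BNet with this architecture and $\cE(\Psi_{\rm NN})\le\varepsilon^2$. The coefficient network can be chosen to depend only on the law of $u$. The constant $C$ depends only on $\alpha$ and $\delta$.
\end{theorem}

The proof is in Appendix \ref{app.approx}. The size is polynomial in $1/\varepsilon$, although the inputs fill an infinite-dimensional set and the outputs need not lie in a compact set. A change of mesh or of QoI changes only the linear layer.

\subsection{Generalization error}

Suppose we have $n\ge2$ independent pairs $(\widehat u_i,v_i)$. Given a class $\cF$ of reconstructions, choose measurably an element whose loss
\begin{equation}\label{eq.loss}
\frac1n\sum_{i=1}^n\|\Phi(\widehat u_i)-v_i\|_\cY^2
\end{equation}
is within $1/n$ of the infimum over $\Phi\in\cF$, and project its output onto the unit ball of $\cY$. We call the result a \emph{least squares estimator} over $\cF$. The benchmark is the minimax error
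\[
R(n,m)=\inf_{\widehat\Psi}\sup_P\EE\,\cE(\widehat\Psi).
\]
Here $P$ runs over all inverse problems satisfying Assumption \ref{ass.K}, and $\widehat\Psi$ over all estimators that use the $n$ pairs and $m$ further independent unlabeled observations.

\begin{theorem}\label{thm.gen}
Let Assumptions \ref{ass.K} and \ref{ass.smooth} hold and let $\delta>0$.
\begin{enumerate}[label=(\roman*)]
\item Every least squares estimator over the C2BNet class of Theorem \ref{thm.approx}, with $\varepsilon=n^{-\alpha/(2\alpha+1)}$, satisfies
\[
\EE\,\cE(\widehat\Psi)\le e^{CJ}\,n^{-\frac{2\alpha}{2\alpha+1}+\delta}.
\]
\item Conversely, $R(n,0)\ge c\min\big\{1,\ e^{cJ}n^{-\frac{2\alpha}{2\alpha+1}}\big\}$.
\end{enumerate}
Here $C$ depends only on $\alpha,\delta$, and $c$ only on $\alpha$.
\end{theorem}

The proof is in Appendix \ref{app.gen}. For $\varepsilon$ below a constant, the number of samples needed to reach error $\varepsilon^2$ lies between $ce^{cJ}\varepsilon^{-2-1/\alpha}$ and $e^{CJ}\varepsilon^{-2-1/\alpha-\delta}$. Thus the curse of dimensionality appears in the dependence on the noise level, where it is unavoidable over this class, and it does not appear in the dependence on the accuracy. The model differs from that of \citet{ZLLL25}, whose inputs are noise free, so neither theorem contains the other.

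\subsection{Fine-tuning error}

\begin{theorem}\label{thm.fine}
Let Assumptions \ref{ass.K} and \ref{ass.smooth} hold, let $\delta>0$ and $m\ge n\ge2$, and define $r(n,m)$ by (\ref{eq.r}).
\begin{enumerate}[label=(\roman*)]
\item There are $\cS,d,\tau$, depending only on $n,m,\alpha,\Lambda,\delta$, such that for every $\cY$ and every inverse problem, least squares over $\{\fb_{basis}\circ\widehat\fb_{coef}:\fb_{basis}\text{ linear}\}$ gives
\[
\EE\,\cE(\widehat\Psi)\le Cn^{\delta}\,r(n,m).
\]
\item Conversely, $R(n,m)\ge c\,r(n,m)/\log n$.
\end{enumerate}
The constants depend only on $\alpha,\Lambda,\delta$.
\end{theorem}

The proof is in Appendix \ref{app.fine}. There are three regimes. Up to $m=n^{(4\alpha+1)/(2\alpha+1)}$, pre-training does not change the exponent. For larger powers of $n$, fitting one linear layer has a strictly better exponent than any method trained on the labeled pairs alone. The gain saturates when the exponent reaches $(2\alpha+1)/(2\alpha+2)$, which amounts to replacing $\alpha$ by $\alpha+1/2$.

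Both stages consist of linear algebra on matrices of polynomial size. Splitting a labeled sample in half therefore also gives an explicit estimator with the exponent of Theorem \ref{thm.gen}, without nonconvex optimization.

\subsection{Exact exponents for arbitrary sets of data}

To describe unlimited pre-training, we give the learner the law of $\widehat u$, or equivalently the law $\pi$ of $u$:
\[
R(n,\infty)=\sup_\pi\ \inf_{\widehat\Psi}\ \sup_{P:\ u\sim\pi}\EE\,\cE(\widehat\Psi).
\]
We have $R(n,m)\ge R(n,\infty)$, since a learner who knows $\pi$ can simulate unlabeled data and average over them. For $m\in\{0,\infty\}$ let
\[
\beta_m(\cK)=\sup\{\beta\ge0:\ R(n,m)=O(n^{-\beta})\}.
\]
The following is our main result.

\begin{theorem}\label{thm.exponent}
For every nonempty compact set $\cK\subset\cX$, every $\sigma>0$ and every output space $\cY$,
\[
\beta_0(\cK)=\frac{2}{2+p(\cK)},\qquad \beta_\infty(\cK)=\frac{2\alpha(\cK)+1}{2\alpha(\cK)+2}.
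\]
The first value is $0$ if $p(\cK)=\infty$, and the second is $1$ if $\alpha(\cK)=\infty$.
\end{theorem}

The proof is in Appendix \ref{app.exponent}. A power law holds for all inverse problems with data in $\cK$ if and only if $p(\cK)<\infty$. The value $2/(2+p)$ is the classical exponent for estimating a single element of $\conv\cK$ from $n$ noisy copies \citep{YB99}. At the level of exponents, learning an arbitrary nonlinear inverse problem is therefore no harder than denoising one function. After pre-training the exponent is at least $1/2$ for every $\cK$, even when no power law holds without it.

The exponent $\beta_\infty$ is attained by fitting a linear layer. For general $\cK$, the estimator attaining $\beta_0$ averages over a finite net, and we make no claim about its computational cost.

\section{Examples}\label{sec.examples}

Each example holds for every prior, and the learner need not know the equation. The rates are upper bounds for the given PDE, up to a factor $n^\delta$. Our lower bounds concern the class of all problems with the same set $\cK$.

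\subsection{Elliptic equation}
Let $-\nabla\cdot(\kappa\nabla u)=f$ in $(0,1)^{s_1}$ with zero boundary values, where $\kappa$ is measurable and $0<\kappa_0\le\kappa\le1$. Take $\cX=\cY=L^2$ and $v=\kappa$. The energy estimate bounds $u$ in $H_0^1$, so Assumption \ref{ass.smooth} applies with the sine basis and $\alpha=1/s_1$. C2BNet attains the rate $n^{-2/(2+s_1)}$, and pre-training improves this bound to $n^{-(2+s_1)/(2+2s_1)}$. The rates depend on the dimension of the domain, and not on the number of degrees of freedom of $\kappa$.

\subsection{Time-dependent diffusion equation}
Let $v$ be the initial state of the Dirichlet heat equation on an interval, with $\|v\|_{L^2}\le1$, and let $u$ be the state at a positive time. The sine coefficients of $u$ are $O(e^{-cj^2})$. Hence Assumption \ref{ass.smooth} applies with every $\alpha$, and the rate is $n^{-1}$.

\subsection{Electrical impedance tomography}
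Let $\kappa$ be a measurable conductivity on the unit disc, with fixed positive upper and lower bounds, and equal to $1$ for $|x|>\rho$, where $\rho<1$. Let $v$ be a fixed multiple of $\kappa$. Let $u$ be the difference of the Dirichlet-to-Neumann maps of $\kappa$ and of $1$, viewed as a Hilbert--Schmidt operator on $L^2$ of the circle. Its entry at frequencies $j,l$ is $\int(\kappa-1)\nabla V_j\cdot\nabla V_l^0$, where $V_j$ and $V_j^0$ are the potentials for $\kappa$ and $1$. The energy estimate for $V_j-V_j^0$ bounds this by $C\sqrt{jl}\,\rho^{j+l}$. So every $\alpha$ is admissible, and the rate is $n^{-1}$. This decay is the one that \citet{Man01} used to prove exponential instability. It makes the irreducible error large and the learning fast.

\subsection{Conservation laws}
Let $u$ be the entropy solution at a fixed time of a scalar conservation law on the circle, whose initial state $v$ satisfies $\|v\|_{L^\infty}+\mathrm{TV}(v)\le1$. Then $u$ lies in the set $\cK\subset L^2$ defined by the same bound. Here $p(\cK)=1$ \citep{BS67}. Also $\alpha(\cK)=1/2$, since Fourier coefficients in $\cK$ are $O(1/j)$ and a randomly translated square wave has covariance eigenvalues of order $j^{-2}$. Theorem \ref{thm.exponent} gives $\beta_0=\beta_\infty=2/3$. This exceeds the exponent $1/2$ that smoothness alone would give, and pre-training does not improve it.

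\section{Conclusion}\label{sec.conclusion}

For inverse problems with Gaussian observation noise, the exponent of the learning curve is determined by the set of exact data. Entropy governs training from scratch, and Kolmogorov widths govern fine-tuning. On smoothness classes the coefficient-to-basis structure attains both exponents, independently of the output mesh. We leave open the exact size of the factor $n^\delta$, non-Gaussian noise, and the analysis of gradient descent for the ReLU coefficient network.

\newpage
\appendix
\section*{Appendix}
\section{Proof of main results}

Lemmas are stated where they are first needed and proved in Appendix \ref{app.lemmas}.

\subsection{Common tools}

Identify $\cX$ with $\ell^2$ through an orthonormal basis, which is $\{\omega_j\}$ under Assumption \ref{ass.smooth}. Put $\theta=u/\sigma$, $\Theta=\cK/\sigma$ and $y=\theta+\xi$. Let $\gamma$ be the law of $\xi$ and $\|\cdot\|_q$ the norm of $L^q(\gamma)$. The $h_k$ form an orthonormal basis of $L^2(\gamma)$. For fixed $\theta$, the density of $y$ with respect to $\gamma$ is
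\[
e_\theta(y)=e^{\langle\theta,y\rangle-|\theta|^2/2}=\sum_k\phi_k(\theta)h_k(y),\qquad \phi_k(\theta)=\frac{\theta^k}{\sqrt{k!}},
\]
and $\int e_\theta e_{\theta'}\,d\gamma=e^{\langle\theta,\theta'\rangle}$; see \citet{Jan97}. Bayes' formula gives
\[
\Psi=A/Z,\qquad Z=\int e_\theta\,dP,\qquad A=\int v\,e_\theta\,dP,\qquad \|A\|\le Z,
\]
and $Z$ is the density of $y$. If $|\theta|\le\rho$ almost surely, Jensen's inequality gives
\begin{equation}\label{eq.mom}
\int Z^t\,d\gamma\le e^{t(t-1)\rho^2/2}\qquad\text{for }t\le0\text{ and for }t\ge1 .
\end{equation}
Nelson's hypercontractive inequality \citep[Chapter 5]{Jan97} states that
\begin{equation}\label{eq.nelson}
\Big\|\sum_ka_kh_k\Big\|_q^2\le\sum_k(q-1)^{|k|}\|a_k\|^2\qquad(q\ge2).
\end{equation}
It extends from scalar to Hilbert-valued coefficients by Minkowski's inequality. For $w\ge0$ and $0<\delta<1$, H\"older's inequality gives
\begin{equation}\label{eq.holder}
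\int f^2w\,d\gamma\le\|f\|_2^{2-2\delta}\Big(\int f^2w^{1/\delta}\,d\gamma\Big)^\delta .
\end{equation}
Whenever $\|A\|\le Z$ and $Z,\tau>0$, any $\widetilde A$ and $\widetilde Z$ satisfy
\begin{equation}\label{eq.ratio}
\Big\|\frac{\widetilde A}{\max\{\widetilde Z,\tau\}}-\frac AZ\Big\|\le\frac{\|\widetilde A-A\|+|\widetilde Z-Z|}{\tau}+\mathbf 1\{Z<\tau\}.
\end{equation}
Indeed, with $Z'=\max\{\widetilde Z,\tau\}$ the difference is $[\widetilde A-A+(Z-Z')A/Z]/Z'$, and $|Z-Z'|\le|Z-\widetilde Z|+\tau\mathbf 1\{Z<\tau\}$.

For lower bounds we use two standard facts \citep{Mas07}.

\emph{Fano's inequality.} Let $\psi_1,\dots,\psi_M$, $M\ge4$, be at mutual distance at least $\rho$ in a normed space. Suppose the corresponding laws of the data satisfy $\KL(\PP_i\|\PP_0)\le\frac14\log M$ for some law $\PP_0$. Then every estimator has $\max_i\EE_i\|\widehat\psi-\psi_i\|^2\ge\rho^2/16$.

\emph{The Varshamov--Gilbert bound.} The cube $\{\pm1\}^N$ contains at least $e^{N/8}$ points at mutual Hamming distance at least $N/4$.

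In all lower bounds $v$ is plus or minus a fixed unit vector, and we write $v=\pm1$.

\subsection{Proof of Theorem \ref{thm.approx}}\label{app.approx}

We localize the first $J$ coordinates, truncate a Hermite series in each cell, and realize the result by a network. The truncation uses the following sets.

\begin{lemma}\label{lem.index}
Let Assumption \ref{ass.smooth} hold, and let $s>1/(2\alpha)$ and $w_0\ge2$. There are increasing sets $\cS_T$, $T\ge1$, of multi-indices and a constant $C=C(\alpha,s,w_0)$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $1\le|\cS_T|\le e^{CJ}T^s$. Each $k\in\cS_T$ is supported in $\{1,\dots,|\cS_T|\}$ and satisfies $w_0^{|k|}\le T$.
\item If $\eta_j=\theta_j$ for all $j>J$ and some $\theta\in\Theta$, then
\[
\sum_{k\notin\cS_T}3^{|k|}\phi_k(\eta)^2\le T^{-1}\exp\Big(CJ+C\sum_{j\le J}\eta_j^2\Big).
\]
\end{enumerate}
\end{lemma}

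Fix $\delta_1\in(0,1/4)$ and $T\ge1$. Take $s=1/(2\alpha)+\delta_1$, $w_0=2$ and $\tau=T^{-\delta_1}$. Let $\Pi$ denote truncation of a Hermite series to $\cS_T$. Constants depend only on $\alpha$ and $\delta_1$. Note that $\Lambda^2\le J^{2\alpha+1}$.

\medskip\noindent{\bf Localization.}
Obtain $\mu(\theta)$ from $\theta$ by rounding the first $J$ coordinates toward zero to integers and setting the others to zero. Then $\eta=\theta-\mu(\theta)$ satisfies $\sum_{j\le J}\eta_j^2\le J$ and $|\eta|^2\le2J$. Let $\cM=\mu(\Theta)$. Since $\sum_{2^l\le j<2^{l+1}}\theta_j^2\le J^{2\alpha+1}2^{-2\alpha l}$, each $\mu\in\cM$ satisfies $\sum_{j\le J}(j/J)^{2\alpha+1}\mu_j^2\le CJ$. Therefore
\[
|\cM|\le e^{CJ}\prod_{j\le J}\sum_{x\in\mathbb Z}e^{-(j/J)^{2\alpha+1}x^2}\le e^{CJ}\prod_{j\le J}3(J/j)^{\alpha+1/2}\le e^{CJ},
\]
where the last step uses $J^J/J!\le e^J$.

Let $\pi_\mu=\PP(\mu(\theta)=\mu)$, and discard cells with $\pi_\mu=0$. Let $Z_\mu$ and $A_\mu$ be the averages of $e_\eta$ and $v\,e_\eta$ given $\mu(\theta)=\mu$. Put $Z_*=\sum_\mu\pi_\mu e_\mu$, $G_\mu=\pi_\mu e_\mu/Z_*$ and $dQ=Z_*\,d\gamma$. Since $e_\theta(y)=e_\mu(y)e_\eta(y-\mu)$, we have $\Psi=\bar A/\bar Z$ with
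\[
\bar Z=\frac Z{Z_*}=\sum_\mu G_\mu(y)Z_\mu(y-\mu),\qquad \bar A=\frac A{Z_*}=\sum_\mu G_\mu(y)A_\mu(y-\mu).
\]
The law of $y$ is $\bar Z\,dQ$. The $G_\mu$ sum to one, so for any functions $F_\mu$ and any nonnegative convex $\varphi$,
\begin{equation}\label{eq.jensen}
\int\varphi\Big(\sum_\mu G_\mu(y)F_\mu(y-\mu)\Big)dQ\le\sum_\mu\pi_\mu\int\varphi(F_\mu)\,d\gamma .
\end{equation}

\medskip\noindent{\bf Truncation.}
Define $\widetilde Z,\widetilde A$ by replacing $Z_\mu,A_\mu$ with $\Pi Z_\mu,\Pi A_\mu$ in $\bar Z,\bar A$, and set $\Phi=\widetilde A/\max\{\widetilde Z,\tau\}$. By (\ref{eq.nelson}) and Lemma \ref{lem.index}, $\|e_\eta-\Pi e_\eta\|_4^2\le e^{CJ}/T$. By Minkowski's inequality and (\ref{eq.jensen}), the function $E=\|\widetilde A-\bar A\|+|\widetilde Z-\bar Z|$ satisfies $\|E\|_{L^4(Q)}^2\le e^{CJ}/T$. By (\ref{eq.mom}) and (\ref{eq.jensen}), the $Q$-integrals of $\bar Z^2$ and $\bar Z^{1-1/\delta_1}$ are at most $e^{CJ}$. Hence (\ref{eq.ratio}) gives
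\begin{equation}\label{eq.rational}
\cE(\Phi)\le2\tau^{-2}\|E\|_{L^4(Q)}^2\|\bar Z\|_{L^2(Q)}+2\tau^{1/\delta_1}\int\bar Z^{1-1/\delta_1}dQ\le e^{CJ}T^{-1+2\delta_1}.
\end{equation}
Moreover $\Phi=\sum_{\mu}\sum_{k\in\cS_T}a_{\mu,k}f_{\mu,k}$, where
\[
a_{\mu,k}=\EE[v\,\phi_k(\eta)\mid\mu(\theta)=\mu],\qquad f_{\mu,k}(y)=\frac{G_\mu(y)\,h_k(y-\mu)}{\max\{\widetilde Z(y),\tau\}} .
\]
There are at most $N=|\cM||\cS_T|\le e^{CJ}T^s$ terms. The $a_{\mu,k}$ and the Hermite coefficients of $Z_\mu$ have norm at most $e^J$. The $a_{\mu,k}$ form the linear layer. The $f_{\mu,k}$ depend only on the law of $u$, and they involve only the first $D=\max\{J,|\cS_T|\}$ coordinates.

\medskip\noindent{\bf Construction of the network.}
We use a standard consequence of approximate multiplication.

\begin{lemma}\label{lem.circuit}
Let $M\ge2$. Consider a circuit of depth $\Delta$ with at most $N_0$ nodes and edges. Suppose each non-input node is a ReLU, an affine map whose linear coefficients have absolute sum at most $M$, or a product of two values that stay in $[-M,M]$ on a given set of inputs. For $0<\rho<1$, the outputs are approximated within $\rho$ on this set by a ReLU network with $L\le C\Delta(\Delta\log M+\log(1/\rho))$ layers, whose width and number of nonzero parameters are at most $CN_0L$.
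\end{lemma}

Put $\ell=J+\log T$. The first layer clips each $y_j$ to $[-\Lambda-\ell^2,\Lambda+\ell^2]$. Hermite polynomials have real roots, of size at most a constant times the square root of the degree. So $h_k(y-\mu)$ is a product of at most $2\ell$ affine factors, and all partial products are at most $e^{C\ell^2}$ on this cube. Next,
\[
G_\mu=\frac{e^{t_\mu-t_*}}{\sum_{\mu'}e^{t_{\mu'}-t_*}},\qquad t_\mu=\langle\mu,y\rangle-\frac{|\mu|^2}2+\log\pi_\mu,\qquad t_*=\max_\mu t_\mu .
\]
A binary tree of ReLUs computes $t_*$ exactly, and the denominator lies in $[1,|\cM|]$.

Apart from circuit operations, we thus need $e^x$ for $x\le0$, and $1/x$ on $[1/M_1,M_1]$ with $M_1=e^{C\ell^2}$. For these we use
\[
\big|e^x-\ReLU(1+2^{-i}x)^{2^i}\big|\le2^{-i},\qquad
\Big|\frac1x-\frac1{M_1}\prod_{l<i}\Big(1+\big(1-\tfrac x{M_1}\big)^{2^l}\Big)\Big|\le M_1e^{-2^i/M_1^2}.
\]
Each formula takes $O(i)$ multiplications of numbers bounded by $M_1^2$. The resulting errors pass through a bounded number of sums, products, maxima and reciprocals, each with Lipschitz constant at most $e^{C\ell^2}$ near its true arguments. So $i=O(\ell^2)$ gives every $f_{\mu,k}$ to accuracy $(2Ne^JT)^{-1}$. The $G_\mu$ and $\widetilde Z$ are computed once and shared. The circuit has size at most $CN\ell^C$ and depth at most $C\ell^C$, and we may take $M=e^{C\ell^2}$.

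Lemma \ref{lem.circuit} now yields a C2BNet with $L\le C\ell^C$, $K\le CN\ell^C$ and $\|\Psi_{\rm NN}-\Phi\|\le1/T$ on the cube. Because of the clipping, $\|\Psi_{\rm NN}\|\le e^{C\ell^2}$ everywhere. Since $|\theta_j|\le\Lambda$, the input leaves the cube with probability at most $2De^{-\ell^4/2}$. This event contributes at most $e^{C\ell^2-\ell^4/2}\le C/T$ to the error. Thus $\Psi_{\rm NN}$ also satisfies (\ref{eq.rational}), with a larger $C$.

Take $T=(e^{CJ}\varepsilon^{-2})^{1/(1-2\delta_1)}$, with $\delta_1$ so small that $2s/(1-2\delta_1)<1/\alpha+\delta$. The size bounds do not depend on $P$, so padding gives one architecture for all problems. \qed

\subsection{Proof of Theorem \ref{thm.gen}}\label{app.gen}

\noindent{\bf Upper bound.}
The next lemma shows that the output dimension has no statistical cost.

\begin{lemma}\label{lem.ls}
Let $\cF_{coef}$ be a class of $\RR^d$-valued maps, depending continuously on finitely many parameters. Suppose that $\cH=\{a^\top\fb:a\in\RR^d,\ \fb\in\cF_{coef}\}$ has pseudo-dimension at most $V$, where $V\ge1$. Let $\cF$ consist of all $W\fb$ with $\fb\in\cF_{coef}$ and $W:\RR^d\to\cY$ linear. Then every least squares estimator over $\cF$ satisfies, with an absolute constant $C$,
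\[
\EE\,\cE(\widehat\Psi)\le C\inf_{\Phi\in\cF}\cE(\Phi)+\frac{CV\log^2n}{n}.
\]
\end{lemma}

For a fixed pattern of nonzero parameters, the class $\cH$ built from $\cF_{\rm NN}(D,d,L,K)$ has pseudo-dimension $O(KL\log K)$ \citep{BHLM19}. There are at most $(2LK^2+1)^K$ patterns. Sauer's lemma then gives $V\le CKL\log(KL)$ for their union. Lemma \ref{lem.ls} and Theorem \ref{thm.approx} prove part (i).

\medskip\noindent{\bf Lower bound.}
We prove the stronger statement
\begin{equation}\label{eq.lower}
R(n,m)\ge c\min\Big\{1,\ e^{cJ}n^{-\frac{2\alpha}{2\alpha+1}},\ e^{cJ}m^{-\frac{2\alpha}{4\alpha+1}}\Big\},
\end{equation}
where the last entry is omitted if $m=0$.

Fix $H$ with $2e^{-H^2/8}=2^{-11}$, and let $J_0=\lfloor(\Lambda/(2H))^{2/(2\alpha+1)}\rfloor$. Choose $M\ge e^{J_0/8}\ge ce^{cJ}$ centers $\mu\in\{\pm H\}^{J_0}$ in the first $J_0$ coordinates, at mutual Hamming distance at least $J_0/4$. If $J_0=0$, use the single center $0$. Put
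\[
d=\Big\lceil\max\big\{12,\ (n/M)^{\frac1{2\alpha+1}},\ (m/M)^{\frac1{4\alpha+1}}\big\}\Big\rceil,\qquad t=2^{-\alpha-3}d^{-\alpha}.
\]
For $x=(x_\mu)_\mu\in\{\pm1\}^{Md}$, place the vector $\vartheta_\mu=tx_\mu/\sqrt d$ in the next $d$ coordinates. Under $P_x$, the center $\mu$ and the sign $v$ are independent and uniform, and $\theta=\mu+v\vartheta_\mu$.

A vector supported in the first $i$ coordinates lies in $\Theta$ if its norm is at most $\Lambda i^{-\alpha}$. Hence $2\mu\in\Theta$. Also $\pm2\vartheta_\mu\in\Theta$, because $(J_0+d)^\alpha\le(J_0+1)^\alpha d^\alpha\le2^\alpha\Lambda d^\alpha$. By convexity $\theta\in\Theta$.

Let $\psi_x(\mu,y)=\EE[v\mid\mu,y]=\tanh\langle\vartheta_\mu,y\rangle$, and let $\widehat\mu$ be the center nearest to $(y_1,\dots,y_{J_0})$. If $J_0\ge1$, a union bound gives $\PP(\widehat\mu\ne\mu\mid\mu)\le2^{J_0}e^{-H^2J_0/8}\le2^{-11}$. If $J_0=0$, this probability is zero. Given $\mu$, the center $\widehat\mu$ is independent of the later coordinates. Since $\Psi$ is the best approximation of $\psi_x$ by a function of $y$,
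\[
\EE|\Psi-\psi_x|^2\le\EE\langle\vartheta_{\widehat\mu}-\vartheta_\mu,y\rangle^2\le2^{-11}\cdot4t^2(1+t^2)\le t^2/256 .
\]
Let $Q$ be the law of $(\mu,y)$ when all $\vartheta_\mu$ vanish. Under $P_x$ this pair has $Q$-density $e^{-t^2/2}\cosh\langle\vartheta_\mu,y\rangle\ge1/2$. By orthogonality, every $\Phi$ satisfies
\begin{equation}\label{eq.oracle}
\cE(\Phi)=\EE|\Phi-\psi_x|^2-\EE|\Psi-\psi_x|^2\ge\tfrac12\|\Phi-\psi_x\|_{L^2(Q)}^2-t^2/256 .
\end{equation}

Restrict $x$ to a Varshamov--Gilbert set, which has at least $e^{Md/8}\ge4$ elements. The linear Hermite component of $\tanh\langle\vartheta_\mu,y\rangle$ is $\lambda\langle\vartheta_\mu,y\rangle$, with $\lambda=1-\EE\tanh^2(t\xi_1)\ge1/2$. Hence $\|\psi_x-\psi_{x'}\|_{L^2(Q)}^2\ge t^2/4$ for distinct elements.

Reveal the center of every sample to the learner, and compare with the problem in which all $\vartheta_\mu$ vanish. A labeled sample has divergence $t^2/2$. An unlabeled sample has $\chi^2$ divergence $\cosh(t^2)-1\le t^4$. The total Kullback--Leibler divergence is at most $nt^2/2+mt^4\le Md/32$. Fano's inequality and (\ref{eq.oracle}) give $R(n,m)\ge t^2/128-t^2/256$, which is (\ref{eq.lower}). \qed

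\subsection{Proof of Theorem \ref{thm.fine}}\label{app.fine}

\noindent{\bf Choice of parameters.}
Write $r=r(n,m)$ and $T=2/r\in[1,2n]$. Fix a small $\delta_1>0$, and put $q=2+1/(2\alpha)$, $s=1/(2\alpha)+\delta_1$ and $\tau=T^{-\delta_1}$. Take $\cS=\cS_T$ from Lemma \ref{lem.index}, with $w_0=(8q)^{1/\delta_1}$. Then $(8q)^{|k|}\le T^{\delta_1}$ on $\cS$.

In this proof, $a\lesssim b$ means $a\le Cn^{C_0\delta_1}b$, where $C_0$ depends only on $\alpha$ and $C$ on $\alpha,\Lambda,\delta_1$. Thus $N=|\cS|\lesssim T^{q-2}$. We distinguish two cases.
\begin{enumerate}[label=(\alph*)]
\item If $m\le n^{(4\alpha+1)/(2\alpha+1)}$, take $d=N$. Here $T\le2n^{2\alpha/(2\alpha+1)}$.
\item Otherwise take $d=\min\{N,\lceil n^{1/(2\alpha+2)}\rceil\}$. Here $r\ge m^{-1/q}$, so $m\ge(T/2)^q$.
\end{enumerate}
In both cases $d/n\lesssim r$ and $N/m\lesssim r$.

Let $\xi'$ be an independent copy of $\xi$, and let $F$ be a Hilbert-valued polynomial of degree at most $\max_{k\in\cS}|k|$. The Cauchy--Schwarz inequality, (\ref{eq.mom}) and (\ref{eq.nelson}) give
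\begin{equation}\label{eq.poly}
\big(\EE\|F(y,\xi')\|^{2q}\big)^{1/(2q)}\le C\|F\|_{L^{4q}(\gamma\otimes\gamma)}\lesssim\|F\|_{L^2(\gamma\otimes\gamma)} .
\end{equation}

\medskip\noindent{\bf The pre-trained subspace.}
Let $\phi=(\phi_k)_{k\in\cS}$, $\Gamma=\EE[\phi(\theta)\phi(\theta)^\top]$ and $U_\perp=I-UU^\top$. We claim that
\begin{equation}\label{eq.subspace}
\EE\|U_\perp\Gamma U_\perp\|\lesssim r
\end{equation}
in operator norm. This is trivial if $d=N$, so assume case (b) and $d<N$. Weyl's inequality for the ordered eigenvalues $\lambda_i$ gives
\[
\|U_\perp\Gamma U_\perp\|\le\lambda_{d+1}(\Gamma)+2\|\widehat\Gamma-\Gamma\|.
\]
By Lemma \ref{lem.index} with $\eta=\theta$, the diagonal entries of $\Gamma$ outside $\cS_t$ sum to at most $C/t$, and $|\cS_t|\le Ct^s$. Also $\operatorname{tr}\Gamma\le C$. Hence $\sum_{i>d/2}\lambda_i(\Gamma)\le Cd^{-1/s}$, and $\lambda_{d+1}(\Gamma)\le Cd^{-1-1/s}\lesssim r$.

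To bound $\widehat\Gamma-\Gamma$, put $\zeta=\phi(y+\mathrm i\xi')\in\mathbb C^N$. Since $\He_k(y)=\EE[(y+\mathrm i\xi')^k\mid y]$, the matrix $\widehat\Gamma$ is an average of $m$ independent copies of $X=\EE[\zeta\zeta^\top\mid y]$. The coordinates of $\xi+\mathrm i\xi'$ are independent and rotation invariant, so the mean value property gives $\EE X=\Gamma$.

Under $\gamma\otimes\gamma$ the $\zeta_k$ are orthogonal, with second absolute moments $2^{|k|}\lesssim1$. By (\ref{eq.poly}), $\EE|a^\top\zeta|^{2q}\lesssim1$ for unit vectors $a$, and $\EE|\zeta|^{2q}\lesssim N^q$. Consequently
\[
\|\EE X^2\|\le\sup_{|a|=1}\EE\big[|\zeta|^2|a^\top\zeta|^2\big]\lesssim N,\qquad(\EE\|X\|^q)^{1/q}\lesssim N .
\]
For independent centered symmetric $N\times N$ matrices $X_i$, \citet{Tro16} proves
\[
\EE\Big\|\sum_iX_i\Big\|\le C\Big(\log(2N)\Big\|\sum_i\EE X_i^2\Big\|\Big)^{1/2}+C\log(2N)\Big(\EE\max_i\|X_i\|^2\Big)^{1/2}.
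\]
Therefore $\EE\|\widehat\Gamma-\Gamma\|\lesssim\sqrt{N/m}+Nm^{1/q-1}\lesssim1/T$. This proves (\ref{eq.subspace}).

\medskip\noindent{\bf The linear layer.}
Let $\Pi$ be truncation to $\cS$, and define $W:\RR^N\to\cY$ by $Wa=\EE[v\,\phi(\theta)^\top a]$. Then $\Pi A=W\hb$. Write $v^{(j)}$ for the coordinates of $v$ in an orthonormal basis of $\cY$. For fixed $U$, the Cauchy--Schwarz inequality gives
\[
\|WU_\perp\hb\|_2^2=\sum_j\big|\EE[v^{(j)}U_\perp\phi(\theta)]\big|^2\le\|U_\perp\Gamma U_\perp\|\sum_j\EE|v^{(j)}|^2\le\|U_\perp\Gamma U_\perp\| .
\]
This bound holds for every QoI.

Next, $\widehat Z$ in (\ref{eq.moments}) has mean $\Pi Z$, and $\EE\|\widehat Z-\Pi Z\|_2^2\le\EE|\hb(y)|^2/m\lesssim N/m$ by (\ref{eq.poly}). Both $WU_\perp\hb$ and $\widehat Z-\Pi Z$ are polynomials, so (\ref{eq.poly}) transfers these two bounds from $\gamma$ to the law of a new observation. By Lemma \ref{lem.index}, (\ref{eq.mom}) and (\ref{eq.nelson}),
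\[
\int\big(\|A-\Pi A\|+|Z-\Pi Z|\big)^2Z\,d\gamma\le\frac CT,\qquad\PP(Z(y)<\tau)\le\tau^{1/\delta_1}\int Z^{1-1/\delta_1}d\gamma\le\frac CT .
\]
Apply (\ref{eq.ratio}) with $\widetilde A=WUU^\top\hb$ and $\widetilde Z=\widehat Z$. It shows that $\EE\,\cE(WU\widehat\fb_{coef})\lesssim r$, with $\widehat\fb_{coef}$ from (\ref{eq.pre}). Given the unlabeled data, Lemma \ref{lem.ls} applies with $V=d$, so $\EE\,\cE(\widehat\Psi)\lesssim r$. Taking $\delta_1$ small proves part (i).

\medskip\noindent{\bf Lower bound.}
The following lemma holds for any compact set.

\begin{lemma}\label{lem.width}
There is $c>0$, depending only on $\sup_{\theta\in\Theta}|\theta|$, such that $R(n,\infty)\ge\varepsilon^2/16$ whenever $0<\varepsilon\le1/2$ and, for some $j\ge1$,
\[
\varepsilon\le\frac{c\,d_j(\Theta)}{\sqrt j},\qquad 1+n\varepsilon^2\le\frac{cj}{\log(1/\varepsilon)} .
\]
\end{lemma}

Under Assumption \ref{ass.smooth}, $\Theta$ contains a centered $(j+1)$-dimensional ball of radius $\Lambda(j+1)^{-\alpha}$. So $d_j(\Theta)\ge\Lambda(j+1)^{-\alpha}$. Take $\varepsilon=c_1j^{-\alpha-1/2}$ and $j=\lceil C_1(n\log n)^{1/(2\alpha+2)}\rceil$, with $c_1$ small and then $C_1$ large. Lemma \ref{lem.width} gives
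\[
R(n,m)\ge R(n,\infty)\ge c\,(n\log n)^{-\frac{2\alpha+1}{2\alpha+2}} .
\]
Together with (\ref{eq.lower}), this proves part (ii). \qed

\subsection{Proof of Theorem \ref{thm.exponent}}\label{app.exponent}

Constants may now depend on $\cK$ and $\sigma$. Both exponents are at most $1$, because the case of constant $u$ contains the estimation of a Bernoulli mean. We prove the four inequalities in turn.

\medskip\noindent{\bf The inequality $\beta_0\ge2/(2+p(\cK))$.}
We may assume $p(\cK)<\infty$. The main step is the following lemma.

\begin{lemma}\label{lem.entropy}
Let $\cB$ be the closed absolutely convex hull of $\{e_\theta:\theta\in\Theta\}$ in $L^2(\gamma)$. For every $q>p(\cK)$, we have $\log\cN(\varepsilon,\cB)=O(\varepsilon^{-q})$.
\end{lemma}

Fix $q>p(\cK)$ and $\delta\in(0,1)$. First consider problems with a label $b\in\{\pm1\}$ such that $|\EE[b\mid\theta]|\le1/2$. With respect to $\gamma$ times the uniform law on signs, $(y,b)$ has density $Z+bA$, where $Z,A\in\cB$ and $|A|\le Z/2$.

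By Lemma \ref{lem.entropy}, there is a list of $M$ such problems, with $\log M\le C\varepsilon^{-q}$, in which every such problem has a neighbor satisfying $\|Z-Z'\|_2+\|A-A'\|_2\le\varepsilon$. Let $\nu,\nu'$ be the two laws of $(y,b)$. By (\ref{eq.mom}) and (\ref{eq.holder}),
\[
\KL(\nu\|\nu')\le\chi^2(\nu\|\nu')\le2\int\frac{(Z-Z')^2+(A-A')^2}{Z'}\,d\gamma\le C\varepsilon^{2-2\delta}.
\]
We now use the estimator of \citet{YB99}. Put the uniform prior on the list, and let $\nu_i$ be the predictive law after $i$ samples. The chain rule gives
\[
\sum_{i=0}^{n-1}\EE\,\KL(\nu\|\nu_i)\le\log M+n\,\KL(\nu\|\nu').
\]
Let $\psi$ and $\psi_i$ be the conditional means of $b$ given $y$ under $\nu$ and $\nu_i$. By the chain rule and Pinsker's inequality, $\int(\psi_i-\psi)^2d\nu\le2\KL(\nu\|\nu_i)$. So the average $\widehat\psi$ of $\psi_0,\dots,\psi_{n-1}$, with $\varepsilon=n^{-1/(2+q)}$, has error at most
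\begin{equation}\label{eq.binary}
C\big(\varepsilon^{-q}/n+\varepsilon^{2-2\delta}\big)\le Cn^{-(2-2\delta)/(2+q)}.
\end{equation}

We pass to general labels by the Gaussian identity behind the little Grothendieck inequality. Let $g(x)=\sum_jg_jx^{(j)}$ for $x\in\cY$, with independent standard Gaussians $g_j$. Then
\[
\EE_g\big[g(x)\,\|v\|\sign g(v)\big]=\sqrt{2/\pi}\,\langle x,v\rangle .
\]
Given $g$ and the sample, replace each $v_i$ by an independent sign with mean $\frac12\|v_i\|\sign g(v_i)$. For almost every $g$ this produces a sample from a binary problem of the above kind. Its regression function $\psi_g$ satisfies
\[
\langle x,\Psi(y)\rangle=\sqrt{2\pi}\;\EE_g[g(x)\psi_g(y)].
\]
Let $\widehat\psi_g$ be the binary estimator, averaged over the auxiliary signs, and define $\widehat\Psi$ by the same formula with $\widehat\psi_g$ in place of $\psi_g$. Bessel's inequality for the $g_j$ gives
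\[
\|\widehat\Psi(y)-\Psi(y)\|^2\le2\pi\,\EE_g|\widehat\psi_g(y)-\psi_g(y)|^2 .
\]
Thus $R(n,0)$ obeys the bound (\ref{eq.binary}). Let $q\downarrow p(\cK)$ and $\delta\downarrow0$.

\medskip\noindent{\bf The inequality $\beta_0\le2/(2+p(\cK))$.}
We use the usual passage from global to local entropy.

\begin{lemma}\label{lem.pack}
Let $\cC$ be a totally bounded convex set in a normed space, of diameter at most $\Delta$. For $0<\varepsilon<\Delta$, it contains $M$ points with mutual distances in $(\varepsilon,4\varepsilon]$, where $\log M\ge\log\cN(\varepsilon,\cC)/\lceil\log_2(\Delta/\varepsilon)\rceil$.
\end{lemma}

We may assume $p(\cK)>0$. A translation changes neither $p(\cK)$ nor $R(n,0)$, so we also assume $0\in\Theta$. Fix $0<q<p(\cK)$, and let $\cC=\conv\{e_\theta:\theta\in\Theta\}\subset L^2(\gamma)$. Taking linear Hermite coefficients is a contraction from $\cC$ onto $\conv\Theta$. By the definition of $p(\cK)$ and Lemma \ref{lem.pack}, there are arbitrarily small $\varepsilon$ and mixtures $Z_i=\int e_\theta\,d\pi_i$, $1\le i\le M$, with
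\[
\log M\ge\varepsilon^{-q},\qquad\varepsilon<\|Z_i-Z_j\|_2\le4\varepsilon\quad(i\ne j).
\]
Define $P_i$ as follows. With probability $1/2$ set $(\theta,v)=(0,-1)$. With probability $1/4$ set $(\theta,v)=(0,1)$. Otherwise draw $\theta\sim\pi_i$ and set $v=1$. Then $y$ has density $(Z_i+3)/4\ge3/4$, and $\Psi_i=(Z_i-1)/(Z_i+3)$. The $\chi^2$ divergence between two laws of $(y,v)$ is
\[
\frac14\int\frac{(Z_i-Z_j)^2}{1+Z_j}\,d\gamma\le4\varepsilon^2 .
\]
Since $Z_i-Z_j=(\Psi_i-\Psi_j)(Z_i+3)(Z_j+3)/4$, inequalities (\ref{eq.mom}) and (\ref{eq.holder}) give $\varepsilon^2\le C\|\Psi_i-\Psi_j\|_2^{2-2\delta}$. Fano's inequality in $L^2(\gamma)$ now yields $R(n,0)\ge c\,\varepsilon^{2/(1-\delta)}$ for $n=\lfloor\varepsilon^{-2-q}/16\rfloor$. Hence $\beta_0\le2/((1-\delta)(2+q))$. Let $q\uparrow p(\cK)$ and $\delta\downarrow0$.

\medskip\noindent{\bf The inequality $\beta_\infty\ge(2\alpha(\cK)+1)/(2\alpha(\cK)+2)$.}
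Given subspaces $V_l$ with $\dim V_l\le2^l$, $l\ge0$, there is an orthonormal basis whose first $2^{l+2}$ vectors span a space containing $V_l$. To build it, at step $l$ add $V_l$ and the next vector of a fixed basis to the previous space, and pad to dimension $2^{l+2}$. We call such a basis \emph{adapted} to the $V_l$.

If $0<a<\alpha(\cK)$, a basis adapted to nearly optimal subspaces places $\cK$ inside a set of the form in Assumption \ref{ass.smooth}, with exponent $a$. Theorem \ref{thm.fine}(i), with $m$ sufficiently large, gives $\beta_\infty\ge(2a+1)/(2a+2)$.

It remains to show $\beta_\infty\ge1/2$ when $\alpha(\cK)=0$. The operator $f\mapsto\EE[f(\theta)\mid y]$, between the $L^2$ spaces of $\theta$ and of $y$, depends only on $\pi$. Its kernel is $e_\theta(y)/Z(y)$, so its squared Hilbert--Schmidt norm is at most $\sup_\theta\|e_\theta\|_4^2\|1/Z\|_2\le C$. Its $(d+1)$-st squared singular value is therefore at most $C/d$. Take the first $d$ left singular functions as the coefficient map. Applying this bound to each coordinate of $\EE[v\mid\theta]$ and summing, we find a linear layer with error at most $C/d$. Lemma \ref{lem.ls} with $d=\lceil\sqrt n\rceil$ gives $R(n,\infty)\le Cn^{-1/2}\log^2n$.

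\medskip\noindent{\bf The inequality $\beta_\infty\le(2\alpha(\cK)+1)/(2\alpha(\cK)+2)$.}
We may assume $\alpha(\cK)<\infty$. If $a>\alpha(\cK)$, then $d_j(\Theta)\ge j^{-a}$ for infinitely many $j$. For large such $j$, Lemma \ref{lem.width} applies with $\varepsilon=cj^{-a-1/2}$ and $n=\lfloor j^{2a+2}/\log^2j\rfloor$. It gives $R(n,\infty)\ge cj^{-2a-1}$, so $\beta_\infty\le(2a+1)/(2a+2)$. Let $a\downarrow\alpha(\cK)$. \qed

\section{Proof of lemmas}\label{app.lemmas}

\begin{proof}[Proof of Lemma \ref{lem.index}]
Choose $b$ with $1/(2s)<b<\alpha$. Put $w_j=w_0\max\{1,j/J\}^{2b}$ for $j\ge1$, and $\cS_T=\{k:w^k\le T\}$. Since $w_j^{-s}\le2^{-s}$ and $\sum_jw_j^{-s}\le CJ$,
\[
|\cS_T|\le\sum_k(T/w^k)^s=T^s\prod_j(1-w_j^{-s})^{-1}\le e^{CJ}T^s .
\]
If coordinate $j$ occurs in $\cS_T$, then the first $j$ unit multi-indices belong to $\cS_T$. The rest of (i) is immediate.

For (ii), the block $2^lJ<j\le2^{l+1}J$ contributes at most $w_02^{2b(l+1)}J2^{-2\alpha l}$ to $\sum_jw_j\eta_j^2$. These contributions sum to at most $CJ$. Finally,
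\[
\sum_{k\notin\cS_T}3^{|k|}\phi_k(\eta)^2\le\frac1T\sum_k\frac{3^{|k|}w^k\eta^{2k}}{k!}=\frac1T\exp\Big(3\sum_jw_j\eta_j^2\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.circuit}]
By \citet[Proposition 3]{Yar17}, a ReLU network of bounded width and depth $O(\log(M/\rho'))$ approximates the product on $[-M-1,M+1]^2$ within $\rho'$. Use it at every product node, with $\rho'=\rho(4M)^{-\Delta}$. If all errors up to some level are at most $\epsilon\le1$, those at the next level are at most $3M\epsilon+\rho'$. By induction the output error is at most $\rho$. Values are carried across layers by $x=\ReLU(x)-\ReLU(-x)$, which costs $O(L)$ parameters per node.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.ls}]
Write $y_{(i)}$ for the $i$-th input, $\EE_n$ for the sample average, and $\EE_y$ for the average over a new input. We use two results of \citet[Theorems 3 and 6]{Hau92}. First, a $[-1,1]$-valued class of pseudo-dimension at most $V$ has $L^1$ covering numbers at most $(C/t)^{2V}$ at scale $t\le1$, for every probability measure. Second, a $[0,1]$-valued class with such covering numbers satisfies $\PP(\sup_F(\EE_yF-2\EE_nF)>t)\le(C/t)^{2V}e^{-cnt}$. Subtracting a fixed function $\psi$ and clipping do not increase the pseudo-dimension. Integrating the tail bound therefore gives
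\begin{equation}\label{eq.rel}
\EE\sup_{h\in\cH}\,(\EE_y-2\EE_n)\min\{(h-\psi)^2,1\}\le CV\log n/n .
\end{equation}

Let $\widehat\Phi$ be the estimator before projection. Put $\Delta=\widehat\Phi-\Psi$ and $z_i=v_i-\Psi(y_{(i)})$. Comparing the loss (\ref{eq.loss}) with that of a fixed element of $\cF$ gives
\begin{equation}\label{eq.basic}
\EE\,\EE_n\big[\|\Delta\|^2-2\langle z,\Delta\rangle\big]\le\inf_{\Phi\in\cF}\cE(\Phi)+1/n .
\end{equation}
Let $g$ be the Gaussian process on $\cY$ from Appendix \ref{app.exponent}, independent of the data. Since the last layer is linear, $g(\widehat\Phi)\in\cH$. Put $\psi=g(\Psi)$. For $x\in\cY$ we have $\min\{\|x\|^2,4\}\le C\,\EE_g\min\{g(x)^2,1\}$. Applying (\ref{eq.rel}) for each $g$, we obtain
\begin{equation}\label{eq.pop}
\EE\,\cE(\widehat\Psi)\le\EE\,\EE_y\min\{\|\Delta\|^2,4\}\le C\,\EE\,\EE_n\|\Delta\|^2+CV\log n/n .
\end{equation}

We treat the cross term in (\ref{eq.basic}) as an offset process \citep{LRS15}. Write $x_i=h(y_{(i)})-\psi(y_{(i)})$. Let $z_i'$ be independent copies of the $z_i$ given the inputs, let $b_i=g(z_i-z_i')$, and let $\epsilon_i$ be independent uniform signs. The identity $\langle x,x'\rangle=\EE_g[g(x)g(x')]$ and conditional symmetrization give
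\begin{equation}\label{eq.offset}
\EE\,\EE_n\big[2\langle z,\Delta\rangle-\tfrac12\|\Delta\|^2\big]\le\EE\sup_{h\in\cH}\frac1n\sum_i\big(2\epsilon_ib_ix_i-\tfrac12x_i^2\big).
\end{equation}
Condition on everything except the signs, and put $b_*=1+\max_i|b_i|$. Clipping $x_i$ to $[-2b_*,2b_*]$ can only increase the $i$-th term. The clipped class has an empirical $L^1$ cover of radius $b_*/n$ and size $(Cn)^{2V}$. Passing to this cover costs at most $4b_*^2/n$. For each element of the cover,
\[
\EE_\epsilon\exp\Big(\frac1{4b_*^2}\sum_i\big(2\epsilon_ib_ix_i-\tfrac12x_i^2\big)\Big)\le1 .
\]
So the conditional expectation of the supremum is at most $Cb_*^2V\log n/n$. Given the $z_i$ and $z_i'$, each $b_i$ is Gaussian with variance at most $4$, and hence $\EE b_*^2\le C\log n$. Thus (\ref{eq.offset}) is at most $CV\log^2n/n$. Adding it to (\ref{eq.basic}) bounds $\frac12\EE\,\EE_n\|\Delta\|^2$, and (\ref{eq.pop}) finishes the proof.
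\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.width}]
Let $\rho=d_j(\Theta)$. Choose $\vartheta_1,\dots,\vartheta_j\in\Theta$ successively, each at distance at least $\rho$ from the span of the previous ones. Let $\theta$ be uniform on these points. For $x\in[-1/2,1/2]^j$, let $v=\pm1$ have mean $x_i$ given $\theta=\vartheta_i$. The law $\nu$ of $y$ does not depend on $x$. The posterior mean $\Psi_x$ is linear in $x$, and $|\Psi_x|\le1/2$. So $\cC=\{\Psi_x\}$ is a convex subset of $L^2(\nu)$ of diameter at most $1$.

For a unit vector $a$,
\[
\EE[\Psi_x(y)\langle a,y\rangle]=\Big\langle a,\frac1j\sum_ix_i\vartheta_i\Big\rangle,\qquad\EE\langle a,y\rangle^2\le1+\sup_\Theta|\theta|^2 .
\]
Hence $\Psi_x\mapsto j^{-1}\sum_ix_i\vartheta_i$ is a Lipschitz map from $\cC$ onto a parallelepiped of $j$-dimensional volume at least $(\rho/j)^j$. A $j$-dimensional ball of radius $t$ has volume at most $(5t/\sqrt j)^j$. It follows that $\log\cN(\varepsilon,\cC)\ge j$ for $\varepsilon\le c\rho/\sqrt j$.

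Lemma \ref{lem.pack} provides $M$ points with mutual distances in $(\varepsilon,4\varepsilon]$ and $\log M\ge j/\lceil\log_2(1/\varepsilon)\rceil$. Two of the corresponding laws of $(y,v)$ have $\chi^2$ divergence $\int(\Psi_x-\Psi_{x'})^2/(1-\Psi_{x'}^2)\,d\nu\le22\varepsilon^2$. For small $c$, the hypothesis ensures $M\ge4$ and $22n\varepsilon^2\le\frac14\log M$. Fano's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.entropy}]
For a subset $\cC$ of a Hilbert space, let $\gw(\cC)=\EE\sup_{x\in\cC}|\langle x,\xi\rangle|$ be its Gaussian width, where $\xi$ is white noise on that space. It is unchanged by taking the closed absolutely convex hull, does not increase under orthogonal projections, and bounds $\sup_{x\in\cC}\|x\|$ up to a constant. Let $\epsilon_j(\cC)$ be the infimum of the radii for which $2^j$ balls cover $\cC$. We use four known results.
\begin{enumerate}[label=(E\arabic*)]
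\item If $\log\cN(\varepsilon,\cC)=O(\varepsilon^{-q})$ with $q>2$, the same bound holds for the absolutely convex hull of $\cC$ \citep{CKP99}.
\item If $\cC$ is compact and absolutely convex, then for every $j$ there is an orthogonal projection $P_j$ of rank at most $j$ with
\[
\gw((I-P_j)\cC)\le C\sum_{i\ge cj}i^{-1/2}(1+\log i)\,\epsilon_{i-1}(\cC).
\]
This is \citet[Theorem 9.1]{Pis89}, in the form used by \citet{LL99}, applied to the operator $x\mapsto\langle x,\cdot\rangle$ with values in the continuous functions on $\cC$.
\item A Lipschitz image of a set of finite Gaussian width has finite Gaussian width (the Sudakov--Fernique inequality). Such a set has $\epsilon_j=O(j^{-1/2})$ (Sudakov's inequality). See \citet[Chapter 5]{Pis89}.
\item An ellipsoid whose ordered semi-axes are $O(j^{-b})$, $b>0$, has $\epsilon_j=O(j^{-b})$ \citep[Section 1.3]{CS90}.
\end{enumerate}

The derivative of $\theta\mapsto e_\theta\in L^2(\gamma)$ in a unit direction $x$ has squared norm $(1+\langle x,\theta\rangle^2)e^{|\theta|^2}$. So this map is Lipschitz on bounded sets. If $q>2$, the lemma follows from (E1).

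Suppose $q\le2$. Choose $a$ with $1/q<a<1/p(\cK)$, and then $b,b'$ with
\[
0\le1/q-1/2<b'<b<a-1/2 .
\]
Every point of the absolutely convex hull of $\Theta$ has the form $tx-(1-t)x'$ with $x,x'\in\conv\Theta$ and $t\in[0,1]$. So this hull has $\epsilon_j=O(j^{-a})$. By (E2),
\[
\gw((I-P_{2^l})\Theta)\le C(l+1)2^{-(a-1/2)l}.
\]
The geometry of $\cB$ depends only on the inner products $e^{\langle\theta,\theta'\rangle}$. We may therefore work in a basis adapted to the ranges of the $P_{2^l}$, as in Appendix \ref{app.exponent}. Let block $0$ consist of the first four coordinates, and block $l\ge1$ of the coordinates $2^{l+1}<j\le2^{l+2}$. The projection of $\Theta$ onto block $l$ has Gaussian width at most $C(l+1)2^{-(a-1/2)l}$.

Put $\lambda_j=2^{-1-bl}$ on block $l$, and expand $\Theta$ to $\Theta'=\{(\theta_j/\lambda_j)_j:\theta\in\Theta\}$. Summing over blocks shows that $\Theta'$ is bounded in $\ell^2$ and
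\[
\gw(\Theta')\le C\sum_{l\ge0}(l+1)2^{(b-a+1/2)l}<\infty .
\]
Let $\cB'$ be the closed absolutely convex hull of $\{e_{\theta'}:\theta'\in\Theta'\}$. By (E3), $\epsilon_j(\cB')=O(j^{-1/2})$.

Define an operator $\mathsf D$ on $L^2(\gamma)$ by $\mathsf Dh_k=\lambda^kh_k$. The Hermite expansion shows that $e_\theta=\mathsf De_{\theta'}$, so $\cB$ is the closure of $\mathsf D\cB'$. Since $b>b'$ and $\lambda_j\le1/2$,
\[
\sum_k(\lambda^k)^{1/b'}=\prod_j\big(1-\lambda_j^{1/b'}\big)^{-1}<\infty .
\]
Thus the ordered eigenvalues of $\mathsf D$ are $O(j^{-b'})$. Cover $\cB'$ by $2^j$ balls of radius $Cj^{-1/2}$. By (E4), the image of each under $\mathsf D$ is covered by $2^j$ balls of radius $Cj^{-1/2-b'}$. Hence $\epsilon_{2j}(\cB)=O(j^{-1/2-b'})=O(j^{-1/q})$, as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.pack}]
Let $M$ be the largest size of a subset of $\cC$ with mutual distances in $(\varepsilon,4\varepsilon]$. For $t\ge\varepsilon$, a subset with mutual distances in $(t,4t]$ also has at most $M$ points, because it can be contracted by the factor $\varepsilon/t$ inside the convex set $\cC$. A maximal $t$-separated subset of the intersection of $\cC$ with a ball of radius $2t$ therefore has at most $M$ points. Hence $\cN(t,\cC)\le M\cN(2t,\cC)$. Iterate from $t=\varepsilon$ and use $\cN(\Delta,\cC)=1$.
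\end{proof}

\end{document}
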